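\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage{bm}
\usepackage{amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\intercal}
\newcommand{\cP}{\mathcal P}
\newcommand{\sG}{{\sf G}}

\begin{document}

\title{A short proof of the persistent-excitation limitation of network reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Network reconstruction seeks a property of the interaction matrix of a dynamical system from the trajectories of its nodes. Angulo, Moreno, Lippner, Barab\'asi and Liu found that this task generically needs the same condition on the data, persistent excitation, as identifying the matrix itself. Here we give a short, self-contained proof. We work in their setting: noise-free data, a model linear in its weights with continuous coupling functions, no prior constraints on the weights, and deformations of the model that need not remain pairwise. Persistent excitation survives small deformations. If a node lacks it, then for each nonconstant property of its incoming weights, almost every rotation of its vector of coupling functions makes that property impossible to reconstruct, even when the rotated functions are known exactly. If they are known only up to nonzero factors, almost every rotation defeats all such properties at once. The proof follows one direction that the data cannot detect, and rests on the fact that a random direction misses finitely many given proper subspaces.
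\end{abstract}

\maketitle

The wiring of a networked system often has to be inferred from the activity of its nodes \cite{Timme}. A standard model for this problem is
\begin{equation}\label{system}
\dot x_i(t)=\sum_{j=1}^n a_{ij}f_{ij}\big(x_i(t),x_j(t)\big)+u_i(t),\qquad i=1,\dots,n,
\end{equation}
with measured states $x_i$, known inputs $u_i$, continuous coupling functions $f_{ij}$, and an unknown interaction matrix $A=(a_{ij})\in\R^{n\times n}$. When the coupling functions are known, the data determine $A$ exactly when they satisfy a rank condition called \emph{persistent excitation} (PE) \cite{Narendra}. Often one wants only a property of $A$, such as its signs, its adjacency pattern or its in-degrees. Can weaker data then suffice?

The main result of Angulo \emph{et al.}\ \cite{Angulo} is that generically they cannot. PE survives small deformations of the model, whereas without PE an arbitrarily small rotation of the coupling functions destroys reconstruction. For uncertain coupling functions, their argument describes the orbits of a matrix group, glues these orbits along the kernel of a Gram matrix, and examines the structural stability of the position of that kernel among the orbits. For known coupling functions they use a second argument, based on the absence of gaps between the level sets of a property, and give it for the sign, connectivity and adjacency patterns and the degree sequence.

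Here we prove the result in the same setting by one short argument, which covers known and uncertain coupling functions and every nonconstant property. Without PE there is a direction in which the weights can move undetected. A random rotation makes this direction uniformly distributed. It then almost surely misses the subspace along which the property is constant, and it almost surely has no zero entry. The first fact settles the case of known coupling functions, and the second settles the uncertain case.

The framework, the result and the use of rotations are due to Ref.~\cite{Angulo}. That identifiable functions of the parameters are those constant along the kernel of the design is classical for linear models (see \cite[Sec.~1.4]{Christensen}), and a related viewpoint underlies data informativity in control \cite{vanWaarde}. Kang and You \cite[Theorem~1]{Kang}, in work on input design for discrete-time linear systems, showed that each property has a smallest subspace that the data must span. The subspace $L$ below is the analogue of its orthogonal complement. We define $L$ directly and use no result of Refs.~\cite{Angulo,Kang}.

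\section{Results}

Fix a continuous trajectory $\bm x(t)$, $t\in[t_0,t_1]$ with $t_0<t_1$, and a node $i$. The $i$-th equation of \eqref{system} reads $\dot x_i=\bm f(\bm x)^\T\bm a+u_i$, where $\bm a\in\R^n$ is the $i$-th row of $A$ and $\bm f=(f_{i1},\dots,f_{in})^\T$ is the \emph{regressor}. To allow for deformations, we call any continuous map $\bm f:\R^n\to\R^n$ a regressor. As in Ref.~\cite{Angulo}, the size of a deformation from $\bm f$ to $\hat{\bm f}$ is $\max_t\|\hat{\bm f}(\bm x(t))-\bm f(\bm x(t))\|$. A \emph{property} is any function $\cP$ from $\R^n$ to any set.

\subsection{Directions that the data cannot detect}

Adding $\bm w$ to the weights leaves the right-hand side unchanged along the trajectory exactly when $\bm w$ belongs to
\[
N(\bm f)=\{\bm w\in\R^n:\ \bm f(\bm x(t))^\T\bm w=0\ \text{ for all } t\in[t_0,t_1]\}.
\]
The regressor has PE if $N(\bm f)=\{\bm 0\}$. This is the usual condition $\ker M=\{\bm 0\}$ on $M=\int_{t_0}^{t_1}\bm f(\bm x(t))\bm f(\bm x(t))^\T\,\mathrm dt$. Indeed, $N(\bm f)\subseteq\ker M$ is immediate, and the reverse inclusion follows from $\bm w^\T M\bm w=\int_{t_0}^{t_1}(\bm f(\bm x(t))^\T\bm w)^2\,\mathrm dt$ and continuity.

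Uncertainty is described by a group $\sG$ of nonsingular matrices: the regressor is known only up to replacing $\bm f$ by $G^\T\bm f$ with $G\in\sG$. Following Ref.~\cite{Angulo}, we call $\bm v_1$ \emph{indistinguishable} from $\bm v_2$ if
\begin{equation}\label{indist}
\bm v_1-G\bm v_2\in N(\bm f)\quad\text{for some }G\in\sG .
\end{equation}
The \emph{classes} are those of the equivalence relation generated by \eqref{indist}; they are the glued orbits of Ref.~\cite{Angulo}. A property \emph{can be reconstructed} if it takes equal values on every indistinguishable pair, that is, if it is constant on each class.

Known coupling functions correspond to $\sG=\{I\}$. For uncertain pairwise coupling functions, Ref.~\cite{Angulo} uses the group $\sG_{i,\sf lin}$ of nonsingular matrices that vanish outside the diagonal and the $i$-th row. All we need is that this group contains the nonsingular diagonal matrices.

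\subsection{Reconstruction without PE fails under almost every rotation}

``Almost every rotation'' refers to Haar measure on $SO(n)$.

\begin{theorem}
Let $\bm f$ be a regressor, $\sG$ a group of nonsingular $n\times n$ matrices, and $\cP$ a nonconstant property on $\R^n$.
\begin{enumerate}
\item[(a)] If $\bm f$ has PE, then so does every sufficiently small deformation of $\bm f$, and its classes are the orbits of $\sG$. In particular, $\cP$ can then be reconstructed when $\sG=\{I\}$.
\item[(b)] If $\bm f$ lacks PE, there is an open set of rotations $R$ of full measure for which the regressor $R\bm f$ lacks PE and satisfies the following.
\begin{enumerate}
\item[(b1)] $\cP$ cannot be reconstructed, even when $\sG=\{I\}$.
\item[(b2)] If $\sG$ contains the nonsingular diagonal matrices, then $\R^n$ is a single class, so no nonconstant property can be reconstructed.
\end{enumerate}
These regressors $R\bm f$ include arbitrarily small deformations of $\bm f$.
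\end{enumerate}
\end{theorem}

\begin{proof}
(a) PE says that the values $\bm f(\bm x(t))$ span $\R^n$, that is,
\begin{equation}\label{det}
\det\big[\bm f(\bm x(\tau_1)),\dots,\bm f(\bm x(\tau_n))\big]\neq0
\end{equation}
for some times $\tau_1,\dots,\tau_n$. This determinant stays nonzero under small deformations. With PE, \eqref{indist} reads $\bm v_1=G\bm v_2$.

(b) Let
\[
L=\{\bm z\in\R^n:\ \cP(\bm v+s\bm z)=\cP(\bm v)\ \text{ for all }\bm v\in\R^n,\ s\in\R\}.
\]
This set is closed under sums and scalar multiples, and $L\neq\R^n$ because $\cP$ is nonconstant. Let $Z$ be the union of $L$ and the $n$ coordinate hyperplanes.

Fix a unit vector $\bm w\in N(\bm f)$. For every rotation $R$, the vector $\bm z=R\bm w$ lies in $N(R\bm f)$, since $(R\bm f)^\T R\bm w=\bm f^\T\bm w$. For Haar-random $R$ it is uniform on the unit sphere, which each proper subspace meets in a closed null set. Hence the rotations with $\bm z\notin Z$ form an open set of full measure. (If $n=1$, this is clear from $Z=\{0\}$.) Take any such rotation.

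Since $\bm z\notin L$, there are $\bm v$ and $s$ with $\cP(\bm v+s\bm z)\neq\cP(\bm v)$. These two vectors satisfy \eqref{indist} for $R\bm f$ with $G=I$, which proves (b1).

Since $\bm z$ has no zero entry, for any $\bm v$ we can choose $s$ so that $D=\operatorname{diag}(\bm v+s\bm z)$ is nonsingular. With $\bm 1=(1,\dots,1)^\T$,
\begin{equation}\label{one}
\bm v-D\bm 1=-s\bm z\in N(R\bm f).
\end{equation}
Thus every $\bm v$ is indistinguishable from $\bm 1$, which proves (b2).

Finally, a set of full measure meets every neighborhood of $I$, and the size of the deformation is at most $\|R-I\|\max_t\|\bm f(\bm x(t))\|$.
\end{proof}

Taking $\sG=\sG_{i,\sf lin}$, parts (a) and (b2) are the two generic cases of Ref.~\cite{Angulo}. Part (a) contains the structural stability of PE (quoted there as Theorem~1). The orbit of $\bm z$ contains every vector without zero entries, so the rotated kernel meets the $n$-dimensional orbit. This is the instability statement quoted there as Theorem~2. Part (b1) is the claim for exactly known coupling functions, now for an arbitrary nonconstant property.

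\subsection{Properties of the whole matrix and general deformations}

The next two statements are not needed for the theorem. The first covers properties that cannot be computed row by row, such as stability, spectral radius or strong connectivity. Two matrices are indistinguishable if their corresponding rows are.

\begin{corollary}
Suppose that the regressors are known exactly, and let $\mathcal Q$ be any function on $\R^{n\times n}$. If every node has PE, then $\mathcal Q$ can be reconstructed. If node $i$ lacks PE and $\mathcal Q$ depends on row $i$, then after almost every rotation of that node's regressor, $\mathcal Q$ cannot be reconstructed.
\end{corollary}

\begin{proof}
The first claim is (a) applied to each row. For the second, fix the other rows so that $\mathcal Q$ is a nonconstant function of row $i$, and apply (b1).
\end{proof}

The second shows that failure is also generic when nonlinear deformations are admitted. Its proof is in SI-1.

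\begin{corollary}\label{dense}
Fix a nonconstant property $\cP$. Among all regressors without PE, with distance given by the size of the deformation, the conclusions (b1) and (b2) hold on an open dense subset.
\end{corollary}

The determinant \eqref{det} also shows that, in a connected analytic family of regressors, PE for one member implies PE for almost every member (SI-2).

\subsection{Examples}

Two examples explain the form of the theorem.

First, the exceptional rotations in (b1) must depend on the property. Suppose that $\bm f$ does not vanish identically on the data, and let $\hat M$ be the Gram matrix of $R\bm f$. Then $\bm v\mapsto\hat M\bm v$ is a nonconstant property that can be reconstructed with $R\bm f$ when $\sG=\{I\}$. So no single rotation defeats all properties when the coupling functions are known.

Second, rotations mix the coupling functions and need not preserve their pairwise form, both here and in Ref.~\cite{Angulo}. Part (b) cannot be strengthened to use only pairwise deformations. Take $n=3$, $i=1$, $\bm f(\bm x)=\bm x$, and $\bm x(t)=(1,1,t)^\T$ on $[0,1]$. Along these data every pairwise regressor has the form $(c_1,c_2,h(t))^\T$, so it lacks PE. If it is a deformation of $\bm f$ of size less than $1/2$, then $h(0)\neq h(1)$, and so every undetected vector $\bm w$ has $w_3=0$. The weight $a_{13}$ can therefore still be reconstructed when $\sG=\{I\}$. Whether $a_{13}$ vanishes can still be decided when $\sG=\sG_{1,\sf lin}$.

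\section{Discussion}

The proof shortens the argument of Ref.~\cite{Angulo} in two places. Equation~\eqref{one} replaces the description and gluing of orbits, since it makes every vector of weights indistinguishable from one fixed vector. The subspace $L$ replaces the analysis of gaps and separating fibers, and it requires no regularity of the property. Both cases then follow from the single condition $R\bm w\notin Z$. This comparison, and our references to its numbered theorems, rely on the main text of the arXiv version of Ref.~\cite{Angulo}; its supplementary information was not available to us.

As in Ref.~\cite{Angulo}, reconstructing a property means determining it whatever the true weights are. For the usual patterns the proof gives more. For any true $\bm a$, all vectors on the line $\bm a+s\bm z$ fit the data equally well under $R\bm f$. This line contains a vector with no zero entry and, for each $j$, a vector whose $j$-th entry is zero. So after almost every rotation, a node without PE has no link whose presence or sign is determined, and its in-degree is not determined either.

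The theorem assumes that the weights range over all of $\R^n$. Prior information that restricts them can make PE unnecessary, as Ref.~\cite{Angulo} shows.

\section*{Supplementary information}

\subsection*{SI-1. Proof of Corollary~\ref{dense}}

The proofs of (b1) and (b2) used only an undetected vector outside the closed set $Z$. It therefore suffices to show that every nonempty open set $U$, in the space of regressors without PE, has a nonempty open subset on which $N(\bm g)\not\subseteq Z$.

Choose $\bm f\in U$ whose values along the data span a space of the largest possible dimension $r$. A small rotation preserves $r$ and stays in $U$, so by the proof of (b) we may assume that there is some $\bm z\in N(\bm f)\setminus Z$. Choose $r$ times at which the values of $\bm f$ are linearly independent. For $\bm g\in U$ close to $\bm f$, the values of $\bm g$ at these times remain independent. By maximality of $r$, they span all the values of $\bm g$ along the data, so $N(\bm g)$ is their orthogonal complement. The orthogonal projection of $\bm z$ onto $N(\bm g)$ thus depends continuously on $\bm g$ near $\bm f$. It equals $\bm z$ at $\bm g=\bm f$, and hence stays outside $Z$ for all $\bm g\in U$ close enough to $\bm f$. \qed

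\subsection*{SI-2. Analytic families of regressors}

Let $\bm f_\theta$ be regressors indexed by a connected open set $\Theta\subseteq\R^m$, with $\theta\mapsto\bm f_\theta(\bm x)$ real analytic for each $\bm x$. Suppose that $\bm f_{\theta_0}$ has PE, and choose times for which \eqref{det} holds at $\theta_0$. The determinant at these times is a real analytic function on $\Theta$ that is not identically zero. The zero set of such a function has Lebesgue measure zero \cite{Mityagin}, so $\bm f_\theta$ has PE for almost every $\theta$. \qed

\end{document}
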